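\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\cK}{\mathcal K}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cW}{\mathcal W}
\newcommand{\E}{\mathrm E}
\newcommand{\PP}{\mathrm P}

\begin{document}

\title{Balanced Fairness in Resource Pools with Bounded Parallelism and Headroom: Deterministic Approximation in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dimensioning a pool of $K$ servers requires predicting its response times. Under balanced fairness, a recursion of Bonald, Comte and Mathieu gives them exactly, at a cost that grows like $2^K$ unless the assignment graph has a special structure. We replace this structural requirement by conditions on the operating regime. We assume that the server speeds are comparable, that the number of servers per job and the traffic compatible with each server are bounded, and that each server would still be idle a fixed fraction of the time after a fixed relative increase in traffic. For any such pool, sparse or dense, we compute the probability of an empty system and all mean response times deterministically, within relative error $\varepsilon$, in time polynomial in the size of the pool and in $1/\varepsilon$. The degree of the polynomial depends on the assumed bounds. The last assumption follows from the others, at any fixed load below one, for diffuse randomized assignments and for local assignments on grids of any fixed dimension.\\[.2cm]
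\textit{Keywords:} Balanced fairness, redundancy, normalizing constant, deterministic approximation.
\end{abstract}

\section{Introduction}

In a computer cluster or a content delivery network, a job can typically use only the few servers that hold its data. These sets of servers overlap, so congestion spreads from one part of the system to another. The constraints form a bipartite assignment graph between job classes and servers, and an operator would like to deduce the response times from this graph and from the traffic.

We study this question under balanced fairness \cite{BP03}, whose stationary distribution is also that of first-come, first-served systems with redundant requests \cite{G16} or parallel processing \cite{BC17}. The distribution is explicit up to its normalizing constant. Bonald, Comte and Mathieu \cite{BCM17} showed that this constant and the mean response times satisfy a recursion over the subsets of servers. With $I$ classes and $K$ servers, it takes $O((I+K)2^K)$ operations.

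Exact formulas of polynomial cost are available for uniformly random assignments \cite{G17a}, nested pools \cite{G17b}, poly-symmetric systems \cite{BCSV17}, and lines and rings \cite{BCM17}; see the survey \cite{GR20}. These structures are fragile. The random case needs a bounded number of groups of identical servers, and it is noted in \cite{BCM17} that the method for lines does not extend to grids. Later recursions for related matching models also range over exponentially many sets in general \cite{CD22}. Non-uniform random assignments were analyzed in \cite{CBL21} for four servers and in light traffic.

Our main contribution is a deterministic, fully polynomial approximation scheme that needs neither symmetry nor any particular topology (Theorem~\ref{theo:main}). It applies to pools with comparable speeds, bounded parallelism, bounded traffic per server, and \emph{headroom}, meaning that no server would be close to saturation after a small increase in traffic. The load can be any constant below one, all rates can be distinct, and a server can share jobs with all the others. In exchange, the answer is approximate, and the degree of the polynomial depends on the bounds. We have not tried to make this degree small.

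The scheme computes the light-traffic expansion to logarithmic order and continues it analytically to the actual load. Such expansions are classical in queueing theory \cite{HKR88,RS89}, and the continuation is Barvinok's interpolation method \cite{Ba16,PR17}. Two things have to be proved.

First, the normalizing constant must have no complex zero near the real segment of loads, uniformly in the size of the pool (Theorem~\ref{theo:zero}). The deterministic integration methods of \cite{GS24,Ba26} rely on weak interactions, whereas our load may be close to one. Analyticity has also been derived from mixing on lattices \cite{Ott20} and from coupling independence \cite{SS26}. The latter is an assumption on all conditional distributions, and headroom does not survive conditioning. We combine the exchange of clusters between two independent copies \cite{vdB93,Sh05} with the conservation equation on which the recursion of \cite{BCM17} is built.

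Second, the coefficients must be computed in polynomial time. Enumerating connected subgraphs as in \cite{PR17} achieves this only for bounded degrees. We give a local recursion and compress its intermediate results by a greedy form of Maurey's sampling argument \cite{Pi81}. Deterministic counting without a degree bound has recently been studied for other models, including matchings \cite{YZ26,BME26}. Like the latter work, we keep track of the vertices that the rest of an expansion must avoid.

Section~\ref{sec:model} presents the model and the assumptions. Section~\ref{sec:rec} states the results and gives the algorithm, and Section~\ref{sec:zero} proves analyticity. Sections~\ref{sec:random} and~\ref{sec:local} establish headroom for randomized and local assignments. Section~\ref{sec:conclusion} lists what remains open.

\section{Resource pool}\label{sec:model}

\subsection{Model}

We use the notation of \cite{BCM17}. There is a set $\cK$ of $K$ servers and a set $\cI$ of $I$ classes. Server $k$ has speed $\mu_k$. Jobs of class $i$ have unit mean size, arrive as a Poisson process of rate $\lambda_i$, and are assigned a nonempty set $\cK_i$ of servers. Let $\cI_k=\{i:k\in\cK_i\}$. The assignment graph joins $i$ and $k$ when $k\in\cK_i$. We write $M(\cL)=\sum_{k\in\cL}\mu_k$ and $\Lambda(\cA)=\sum_{i\in\cA}\lambda_i$. We call \emph{load} the quantity
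$$
\rho=\max_{\emptyset\ne\cL\subset\cK}\frac{\Lambda(\{i:\cK_i\subset\cL\})}{M(\cL)} .
$$
The pool is stable if and only if $\rho<1$. Integrating over level sets gives
\begin{equation}\label{eq:layer}
\sum_i\lambda_i\min_{k\in\cK_i}u_k\le\rho\sum_k\mu_ku_k,\qquad u\in\mathbb R_+^\cK.
\end{equation}

\subsection{Performance metrics}

Under balanced fairness, the vector $x\in\mathbb N^\cI$ of numbers of jobs has stationary distribution $\Phi(x)\lambda^x/Z$, where $\Phi(0)=1$ and
\begin{equation}\label{eq:Phi}
M\Big(\bigcup_{i:x_i>0}\cK_i\Big)\Phi(x)=\sum_{i:x_i>0}\Phi(x-e_i),\qquad x\neq0 .
\end{equation}
The system is empty with probability $\psi=1/Z$. The mean response time of class $i$ is $T_i=\partial\log Z/\partial\lambda_i$, and the mean number of jobs is $L=\sum_i\lambda_iT_i$. Server $k$ is idle with probability $\psi_k=\psi/\psi_{|-k}$, where $|-k$ refers to the pool without the classes $\cI_k$. The recursion of \cite[Theorem 1]{BCM17} comes from substituting this expression in the conservation equation
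\begin{equation}\label{eq:cons}
\sum_k\mu_k\psi_k=M(\cK)-\Lambda(\cI).
\end{equation}

\subsection{Headroom}

Fix an integer $B\ge2$. Our assumptions are the following.
\begin{description}
\item[(A) Boundedness.] For all $i$ and $k$, we have $1\le\mu_k\le B$, $|\cK_i|\le B$ and $\Lambda(\cI_k)\le B$.
\item[(H) Headroom.] With arrival rates $(1+1/B)\lambda$, the pool is stable and each server is idle with probability at least $1/B$.
\end{description}
The number of classes per server is unrestricted. Unless stated otherwise, $C$ denotes a constant that depends only on $B$ and may change from one occurrence to the next.

\subsection{Continuous representation}

For $t\in\mathbb R_+^\cK$, let $Y_i=\min_{k\in\cK_i}t_k$. Under $\E_0$, let the $t_k$ be independent and exponential with rates $\mu_k$, so that $Y$ is a Marshall--Olkin vector \cite{MO67}.

\begin{prop}\label{prop:rep}
We have $\E_0[Y^x]=\Phi(x)\prod_ix_i!$, and hence $Z=\E_0\exp(\sum_i\lambda_iY_i)$.
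\end{prop}

\begin{proof}
Let $x\ne0$ and $\cL=\bigcup_{i:x_i>0}\cK_i$. The function $Y^x$ vanishes when $t_k=0$ for some $k\in\cL$. Integrating by parts in each $t_k$, $k\in\cL$, and summing gives $M(\cL)\E_0[Y^x]=\sum_ix_i\E_0[Y^{x-e_i}]$. This is \eqref{eq:Phi}.
\end{proof}

Under $\PP$ and $\E$, let $t$ have density proportional to $e^{-h}$, where $h(t)=\sum_k\mu_kt_k-\sum_i\lambda_iY_i$. Let $f_k$ be the density of $t_k$. Proposition~\ref{prop:rep} gives
\begin{equation}\label{eq:metrics}
T_i=\E Y_i,\qquad \psi_k=\E\exp\Big(-\sum_{i\in\cI_k}\lambda_iY_i\Big)=\frac{f_k(0)}{\mu_k}.
\end{equation}

The function $h$ is convex, so $f_k$ is log-concave \cite{Pr73}. Its hazard rate is then nondecreasing, which gives
\begin{equation}\label{eq:hazard}
\E t_k\le 1/(\mu_k\psi_k).
\end{equation}
The function $h$ is also submodular. We use the following fact \cite{KR80}, which we call \emph{monotonicity}. If a density $p^-$ is log-supermodular and $p^+/p^-$ is nondecreasing, then $p^+$ stochastically dominates $p^-$, and the ratios of their one-dimensional marginals are nondecreasing. Thus $t$ increases stochastically with $\lambda$ and decreases with $\mu$. By \eqref{eq:metrics}, (H) is preserved when arrival rates are lowered or speeds are raised.

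\begin{prop}\label{prop:mom}
Assume (A) and (H), and let $\theta=1/(B+1)$. For each $\cL\subset\cK$, we have $\E\exp(\theta\sum_{k\in\cL}t_k)\le e^{|\cL|}$.
\end{prop}

\begin{proof}
The pool with speeds $(1-\theta)\mu$ is that of (H) up to a change of time unit. By \eqref{eq:hazard}, each $t_k$ has mean at most $B+1$ in it. For $0\le s\le\theta$, the derivative of $\log\E\exp(s\sum_\cL t_k)$ is the mean of $\sum_\cL t_k$ with speeds $\mu-s1_\cL\ge(1-\theta)\mu$. By monotonicity, it is at most $(B+1)|\cL|$.
\end{proof}

\section{Recursive formula}\label{sec:rec}

Our main result is the following.

\begin{theo}\label{theo:main}
For each $B$, there are a constant $C$ and a deterministic algorithm with the following property. Given a pool satisfying (A) and (H) and $\varepsilon\in(0,1/2)$, it returns $\psi$, $L$, and all the $T_i$ and $\psi_k$, each within relative error $\varepsilon$, in at most
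$$
\big((I+K)/\varepsilon\big)^C
$$
arithmetic operations and comparisons. For rational data, the bit complexity is polynomial. If moreover $|\cI_k|\le B$ for all $k$, any single $T_i$ is obtained from the adjacency lists in $\varepsilon^{-C}$ operations, whatever the size of the pool.
\end{theo}

Multiply all arrival rates by a complex number $z$, and define
$$
Z(z)=\E_0\big[e^{z\sum_j\lambda_jY_j}\big],\qquad Z_i(z)=\E_0\big[Y_ie^{z\sum_j\lambda_jY_j}\big],\qquad T_i(z)=Z_i(z)/Z(z).
$$
Under (H), $Z$ and $Z_i$ are holomorphic for $|z|<1+1/B$. The next result is proved in Section~\ref{sec:zero}.

\begin{theo}\label{theo:zero}
For each $B$, there are $r>0$ and $C$ such that, in any pool satisfying (A) and (H), $Z(z)\ne0$ and $|T_i(z)|\le C$ for all $i$ and all $z$ within distance $r$ of $[0,1]$.
\end{theo}

\subsection{Conditioning}

As in \cite{BCM17}, we remove servers one at a time. However, we remove only the servers on which the quantity being computed depends. For $R\subset\cK$, let
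$$
G(R)=\frac1{Z_R}\exp\Big(z\sum_{i:\cK_i\cap R=\emptyset}\lambda_iY_i\Big),
$$
where $Z_R$ is such that $\E_0G(R)=1$. We view $G(R)$ as a formal power series in $z$. It does not depend on $t_k$ for $k\in R$. On families $F=(F(R))_{R\subset\cK}$, define the operators
$$
P_kF(R)=1_{\{k\notin R\}}F(R),\qquad P_k'F(R)=1_{\{k\in R\}}F(R),\qquad S_kF(R)=F(R\cup\{k\}).
$$

A \emph{term} $\sigma$ is a product of such operators, multiplied by a function $g(t)$. Read from left to right, it tests and enlarges the set $R$. Equivalently, $\sigma=g\bigotimes_k\sigma_k$, where $\sigma_k$ is a $2\times2$ matrix indexed by the states \emph{present} and \emph{removed} of server $k$, in this order. This matrix is upper triangular, with entries and row sums in $\{0,1\}$.

Let $\overline\sigma$ be the operator of multiplication by the function $R\mapsto\E_0[\sigma\mathbf1(R)]$, which we also denote by $\overline\sigma$. It is again a term: $g$ is replaced by $\E_0g$, and each $\sigma_k$ by the diagonal matrix of its row sums. We extend the bar by linearity.

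Define power series in $z$, whose coefficients are linear combinations of terms, by $D_{k,0}=S_k$ and
\begin{equation}\label{eq:rec}
\begin{aligned}
D_{k,n}&=z\sum_{i\in\cI_k}\lambda_i\,\frac{Y_i}n\Big(\prod_{l\in\cK_i}P_l\Big)D_{k,n-1}\prod_{l\in\cK_i}A_l,
& D_k&=\sum_{n\ge1}D_{k,n},\\
Q_k&=1-Q_k\overline{D_k},
& A_k&=P_k'+P_kQ_k(S_k+D_k).
\end{aligned}
\end{equation}
Products are taken in a fixed order. The coefficients of order $j$ of the series $D$, $Q$ and $A$ are determined, in this order, by those of lower order.

\begin{prop}\label{prop:rec}
As formal series, $Q_k$ is the multiplication by $Z_{R\cup\{k\}}/Z_R$, and
\begin{equation}\label{eq:out}
T_i(z)=\overline{Y_i\textstyle\prod_{l\in\cK_i}A_l}\,(\emptyset).
\end{equation}
\end{prop}

\begin{proof}
Each term of $A_l$ leaves $l$ removed. Hence each term of $D_k$, or of $Y_i\prod_lA_l$, ends with a set $R'$ that contains all the variables of its function $g$. By independence, $\E_0[gG(R')]=\E_0g$. So these terms satisfy $\E_0[\sigma G(R)]=\overline\sigma(R)$.

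We show by induction that $A_kG=G$ for all $k$. This holds modulo $z$. If it holds modulo $z^j$, then modulo $z^{j+1}$,
$$
(S_k+D_k)G(R)=\exp\Big(z\sum_{i\in\cI_k:\,\cK_i\cap R=\emptyset}\lambda_iY_i\Big)G(R\cup\{k\})=\frac{Z_R}{Z_{R\cup\{k\}}}G(R).
$$
Taking expectations gives $1+\overline{D_k}(R)=Z_R/Z_{R\cup\{k\}}$. This identifies $Q_k$ and shows that $A_kG=G$ modulo $z^{j+1}$. Finally, $T_i(z)=\E_0[Y_iG(\emptyset)]=\E_0[(Y_i\prod_lA_l)G(\emptyset)]$, which is \eqref{eq:out}.
\end{proof}

\paragraph{Toy example}
With one server and one class, $D_{1,n}=\frac{(z\lambda t)^n}{n!}P_1S_1$ for $n\geq1$. Then $Q_1(\emptyset)=1-z\lambda/\mu$, and \eqref{eq:out} gives $1/(\mu-z\lambda)$, the mean response time of an M/M/1 queue.

\subsection{Size of the expansion}

Expand \eqref{eq:rec} and \eqref{eq:out} without merging or discarding terms. We put the signs and the rates $\lambda_i$ in the scalar coefficients, and the factors $Y_i/n$ and their expectations in $g$. The \emph{mass} of a combination of terms is the sum of the absolute values of its coefficients.

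\begin{prop}\label{prop:size}
Assume (A). At order $j$, each series in \eqref{eq:rec} and \eqref{eq:out} has mass at most $C^{j+1}$, and each term involves at most $B(j+1)$ servers. A nonzero term satisfies $\E_0[g^2]\le C^{j+1}$, and this remains true if some of its factors $Y_i/n$ are omitted. In particular, the coefficient of $z^j$ in $T_i(z)$ has modulus at most $C^{j+1}$.
\end{prop}

\begin{proof}
The masses of $D_k$, $Q_k$ and $A_k$ are bounded by the coefficients of the series $d$, $q$ and $a$ defined by
$$
d=\frac{Bza^B}{1-Bza^B},\qquad q=\frac1{1-d},\qquad a=1+q(1+d).
$$
Those of \eqref{eq:out} are bounded by the coefficients of $a^B$. These series converge near $0$ by the implicit function theorem. Each power of $z$ brings one class, hence at most $B$ servers.

In a nonzero term, group the factors $Y_i/n$ according to the innermost bar above them, if any. A factor created by $D_{k,n}$ is at most $t_k/n$. A chain $D_{k,n},\dots,D_{k,0}$ with $n\ge1$ tests that $k$ is present and then removes it, so a group contains at most one chain for each $k$. Any product of $p$ factors of a group is therefore at most $\prod_kt_k^{p_k}/p_k!$, with $\sum_kp_k=p$. Since $\mu_k\ge1$, its $L^4$ norm is at most $\prod_k((4p_k)!)^{1/4}/p_k!\le4^p$. We multiply these bounds over the groups, and use the Cauchy--Schwarz inequality for the additional factor $Y_i$ in \eqref{eq:out}.
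\end{proof}

\subsection{Compression}

In a dense pool, the number of terms of order $m$ can grow like $K^m$. We now show that few of them are needed.

\begin{prop}\label{prop:comp}
Assume (A), with $B$ fixed. For $m\ge1$ and $0<\eta<1$, the coefficients of $T_i(z)$ up to order $m$ can be computed deterministically within additive error $\eta$, in time polynomial in $I$, $K$, $2^m$ and $1/\eta$.
\end{prop}

\begin{proof}
An \emph{entry} is the coefficient of $z^j$, $1\le j\le m$, in one of the series $D_{k,n}$, $Q_k$, $A_k$. There are $O(Km^2)$ nonzero entries. We compute them in their order of dependence, and replace each by a combination of $N$ of its terms before using it. The products in \eqref{eq:rec} have a bounded number of factors, so an entry has polynomially many terms in $I$, $m$ and $N$ before it is compressed.

\emph{Features.} To a matrix $\left(\begin{smallmatrix}p&q\\0&s\end{smallmatrix}\right)$ associate the vector $v=(p+q,q,s-p)$. This is a linear bijection that sends the identity to $(1,0,0)$. The feature of a term is
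$$
\phi(\sigma)=g\otimes\bigotimes_kv(\sigma_k)\in L^2(\E_0)\otimes(\mathbb R^3)^{\otimes K}.
$$
By Proposition~\ref{prop:size}, its norm is at most $C^m$. The inner product of two features is a product of $K$ inner products in $\mathbb R^3$ and of $\E_0[gg']$. By Proposition~\ref{prop:rep}, the latter is a known multiple of $\Phi(x)$ for a state $x$ with at most $2m$ jobs. Recursion \eqref{eq:Phi} computes it in $C^m$ operations.

\emph{Selection.} The feature of an entry of mass $c$ is $c\bar\phi$, where $\bar\phi$ is a convex combination of the signed features of its terms. Choose $\phi_1,\dots,\phi_N$ successively among these signed features, minimizing $\|\sum_{p\le n}(\phi_p-\bar\phi)\|^2$ at step $n$. A choice at random according to the convex weights would increase this quantity by at most $C^m$ on average. So the greedy choice gives
$$
\Big\|\frac1N\sum_{p\le N}\phi_p-\bar\phi\Big\|\le\frac{C^m}{\sqrt N}.
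$$
Replace the entry by the chosen signed terms, each with weight $c/N$. Its mass is unchanged.

\emph{Error.} Consider a term of \eqref{eq:out} of order at most $m$, and an occurrence in it of a term $\sigma$ of a given entry. Keep the rest fixed and call it the context. Products and bars act linearly and separately on $g$ and on each $\sigma_k$. As a function of $\sigma$, the value is therefore $\E_0[gg']\prod_ku_k(\sigma_k)$, for a function $g'$ and linear forms $u_k$ determined by the context.

If the context does not involve $k$, then $u_k(\sigma_k)$ is the sum of the first row of $\sigma_k$, that is, the first coordinate of $v(\sigma_k)$. For each of the at most $B(m+1)$ other servers, it is a sum of some of the entries of the matrix $\sigma_k$. Contexts that vanish on every term of the entry can be ignored. For the others, Proposition~\ref{prop:size} gives $\|g'\|_2\le C^m$. The value is thus a linear form in $\phi(\sigma)$ of norm at most $C^m$.

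Now compare the two outputs obtained by compressing the first $p-1$ or the first $p$ entries, and expanding the later ones exactly. Entry $p$ has positive order, so it occurs at most $m$ times in any product. Replace its occurrences one at a time. Since masses are unchanged, the outputs differ by at most $mC^m/\sqrt N$ times the mass of the output. Summing over $p$, the total error is at most $KC^m/\sqrt N$. We choose $N$ to make this at most $\eta$.
\end{proof}

\subsection{From light traffic to the actual load}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
By \cite[Lemma 2.2.3]{Ba16}, there are $r'>1$ and a polynomial $\varphi$, depending only on $r$, such that $\varphi(0)=0$, $\varphi(1)=1$, and $\varphi$ maps the disc $|z|\le r'$ into the open $r$-neighborhood of $[0,1]$. After a small perturbation, its coefficients are rational. By Theorem~\ref{theo:zero}, $T_i$ is bounded by $C$ in this neighborhood. Since $\Lambda(\cI)\le BK$, the function $\log Z(z)=\int_0^z\sum_i\lambda_iT_i$ is bounded there by $CK$.

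By Cauchy's estimates, the Taylor series of $T_i\circ\varphi$ and $\log Z\circ\varphi$, truncated at order $m$ and evaluated at $1$, give $T_i$ and $\log Z$ within $C(r')^{-m}$ and $CK(r')^{-m}$ respectively. The truncated sums are linear combinations of the coefficients of $T_i$ and $\log Z$ up to order $m$, with weights at most $C^m$. So it suffices to apply Proposition~\ref{prop:comp} with $m=O(\log(K/\varepsilon))$ and $\eta=\varepsilon/(KC^m)$.

Monotonicity gives $T_i\ge\E_0Y_i\ge B^{-2}$, so we obtain relative errors on $T_i$, $L$ and $\psi$. The pool $|-k$ also satisfies (A) and (H), which gives $\psi_k=\psi/\psi_{|-k}$.

The masses are polynomials of degree at most $m$ in $\lambda$. Each value of $\Phi$ that we use is a polynomial of degree $O(m)$ in at most $C^m$ numbers $1/M(\cL)$. For rational data, all numbers therefore have polynomial length.

Finally, if $|\cI_k|\le B$ for all $k$, the series of Proposition~\ref{prop:size} also bound the \emph{number} of terms. We then expand \eqref{eq:out} without compression, with $m=O(\log(1/\varepsilon))$.
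\end{proof}

\section{Analyticity}\label{sec:zero}

This section proves Theorem~\ref{theo:zero}. We assume (A) and (H) throughout.

\subsection{Conservation}

Given $t$, let $y_i=(Y_i-E_i)_+$, where the $E_i$ are independent and exponential with rates $\lambda_i$. The configuration $\omega=(t,y)$ has one value for each vertex of the assignment graph. Its law is proportional to
\begin{equation}\label{eq:joint}
\prod_ke^{-\mu_kt_k}dt_k\ \prod_i\big(\delta_0(dy_i)+\lambda_ie^{\lambda_iy_i}dy_i\big)\ \prod_i\prod_{k\in\cK_i}1_{\{y_i<t_k\}} .
\end{equation}

A \emph{restricted system} is obtained from \eqref{eq:joint} by deleting some vertices and imposing floors $t_k>a_k\geq 0$ and ceilings $y_i<b_i\le\infty$. We require $b_i<\infty$ if class $i$ has lost a server, and we set $b_i=0$ if it is deleted. Conditioning on the values of some vertices gives such a system. The remaining $t_k$ have density proportional to
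$$
1_{\{t>a\}}\exp\Big(-\sum_k\mu_kt_k+\sum_i\lambda_i\min(b_i,Y_i)\Big),
$$
where $Y_i$ is the minimum over the remaining servers of $\cK_i$. This function is log-supermodular, and integrable by \eqref{eq:layer}. Raising floors or ceilings multiplies it by a nondecreasing function. Let $w(x)=e^{-(B+1)x}$.

\begin{lem}\label{lem:cons}
Consider two restricted systems with the same servers, whose floors differ on $n$ servers and whose ceilings differ on a set $\cA$ of classes. The means of $\sum_kw(t_k)$ differ by at most $\Lambda(\cA)+(B+1)n$.
\end{lem}

\begin{proof}
Taking the larger of the two floors and ceilings everywhere gives a system whose mean is below both. We can thus assume that the two systems are ordered, and we denote them by $-$ and $+$. Integrating the derivative of the density in $t_k$ gives
$$
f_k(a_k)=\mu_k-\sum_{i\in\cI_k}\lambda_i\PP(t_k=Y_i<b_i)\le B .
$$
Summing over $k$, we get an extension of \eqref{eq:cons}:
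$$
\sum_kf_k(a_k)=\sum_k\mu_k-\sum_i\lambda_i\PP(Y_i<b_i).
$$
For $i\notin\cA$, the last probability is smaller in system $+$. Hence the sum of $f_k^-(a_k)-f_k^+(a_k)$ over the servers with equal floors is at most $\Lambda(\cA)+Bn$.

For such a server, $f_k^+/f_k^-$ is nondecreasing, so $f_k^+(a_k)\le f_k^-(a_k)$. Also $f_k^-(x)\le e^{B(x-a_k)}f_k^-(a_k)$, because $\Lambda(\cI_k)\le B$. Therefore, for $x\ge a_k$,
$$
f_k^-(x)-f_k^+(x)\le f_k^-(x)\Big(1-\frac{f_k^+(a_k)}{f_k^-(a_k)}\Big)\le e^{Bx}\big(f_k^-(a_k)-f_k^+(a_k)\big).
$$
Integrating against $w$ gives $0\le\E^-w(t_k)-\E^+w(t_k)\le f_k^-(a_k)-f_k^+(a_k)$. Each of the $n$ other servers contributes at most $1$.
\end{proof}

\subsection{Clusters}

Let $\omega$ and $\omega'$ be independent copies of a restricted system. An edge $(i,k)$ is \emph{open} if $\max(y_i,y_i')\ge\min(t_k,t_k')$. A \emph{cluster} is a connected component of the graph of open edges. \emph{Flipping} a cluster means exchanging $\omega$ and $\omega'$ on it.

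The clusters depend only on the unordered pairs of values, and the constraints on closed edges hold for every ordering of these pairs. So flipping any family of clusters chosen from the unordered pairs preserves the joint law. On an open edge, we have $t_k>y_i\ge t_k'>y_i'$ or the same with the copies exchanged. Hence $\omega-\omega'$ has constant sign on each cluster.

A vertex is \emph{active} if it is a server, or a class with $y_i+y_i'>0$. An inactive class is a cluster by itself. For a cluster $\cC$, define the following sums over its servers:
$$
d(\cC)=\sum_{k\in\cC}|w(t_k)-w(t_k')|,\qquad s(\cC)=\sum_{k\in\cC}\big(1+\#\{\text{active classes in }\cI_k\}\big).
$$

\begin{lem}\label{lem:tail}
For each $\kappa>0$, there are $c,C'>0$, depending only on $B$ and $\kappa$, such that in any restricted system the cluster $\cC$ of any vertex $v$ satisfies
$$
\PP\big(s(\cC)=s,\ d(\cC)\ge\kappa s\ \big|\ v\text{ active}\big)\le C'e^{-2cs},\qquad s\ge1 .
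$$
\end{lem}

\begin{proof}
Reveal $\omega'$, and discover $\omega$ by queries of two kinds. The first asks for the value at a vertex. The second scans the unrevealed classes of a set $\cI_k$ in a fixed order, and reveals their values up to the first positive one, if any.

After each query, the unrevealed values form a restricted system. Two answers to the same query give systems whose ceilings differ within one set $\cI_k$ and whose floors differ on at most $2B$ servers. Let $F_j$ be the conditional mean of $\sum_kw(t_k)$ after $j$ queries. By Lemma~\ref{lem:cons}, this martingale has increments bounded by $1+B+2B(B+1)$.

First query $v$, and its servers if it is an active class. Whenever a server is found to be in $\cC$, scan all its classes, and query all the servers of those that are active. This determines $\cC$ in at most $(B+1)(s(\cC)+1)$ queries. Let $F_*$ be the final value of the martingale.

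The event that $v$ is active, $s(\cC)=s$ and $d(\cC)\ge\kappa s$ is invariant under flipping $\cC$. On this event, the set of revealed vertices is also invariant, and it contains $\cC$ and all its neighbors. So the flip does not change the conditional law of the unrevealed values. Since $t-t'$ has constant sign on $\cC$, the flip changes $F_*$ by exactly $d(\cC)$.

It follows that $|F_*-F_0|\ge\kappa s/2$ on at least half of the event, in probability. Whether $v$ is active is known after the first query. Azuma's inequality for the remaining queries, conditionally on the first, concludes the proof.
\end{proof}

Given $\kappa$ and $d_0>0$, let $d^*(\cC)=d(\cC)$ if $d(\cC)\ge\max(d_0,\kappa s(\cC))$, and $d^*(\cC)=0$ otherwise. Then
\begin{equation}\label{eq:split}
d(\cC)\le d^*(\cC)+d_0+\kappa s(\cC).
\end{equation}

\begin{lem}\label{lem:adapt}
Let $\kappa$ and $c$ be as in Lemma~\ref{lem:tail}. For each $\eta>0$, there is $d_0=d_0(B,\kappa,\eta)$ with the following property. Suppose that an algorithm reads $\omega$ at adaptively chosen vertices, without access to $\omega'$. Let $V$ be the set that it reads and $\ell$ the number of active vertices in $V$. Then
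$$
\E\exp\Big(c\sum_{\cC:\,\cC\cap V\ne\emptyset}d^*(\cC)-\eta\ell\Big)\le1 .
$$
\end{lem}

\begin{proof}
Since $d(\cC)\le s(\cC)$, Lemma~\ref{lem:tail} gives $\E[e^{cd^*(\cC)}\mid v\text{ active}]\le1+C'\sum_{s\ge d_0}e^{-cs}$. Choose $d_0$ so that this is at most $e^\eta$.

Whenever the algorithm asks for a vertex $v$ outside the clusters revealed so far, reveal the cluster $\cC$ of $v$ and both configurations on it. The edges leaving the revealed clusters are closed, which imposes the same floors and ceilings on both copies. So the unrevealed values always form two independent copies of a restricted system. Computing $s(\cC)$ in that system can only lower it, and so can only raise $d^*(\cC)$. Each factor $\exp(cd^*(\cC)-\eta1_{\{v\text{ active}\}})$ therefore has conditional mean at most $1$. The product of these factors dominates the variable in the statement.
\end{proof}

\subsection{Linked sets}

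Lemma~\ref{lem:adapt} controls clusters on which the two copies differ substantially. We now use headroom to show that they must do so on any large connected set.

Let $\omega^n=(t^n,y^n)$, $n\in\mathbb Z$, be independent with law \eqref{eq:joint}. Fix a class $i_0$ and a server $k_0\in\cK_{i_0}$. Consider the graph whose vertices are the \emph{nodes} $(n,k)\in\mathbb Z\times\cK$ and the \emph{links} $(j,i)\in\mathbb Z\times\cI$. Node $(n,k)$ is adjacent to the nodes $(n\pm1,k)$, and to the links $(j,i)$ with $i\in\cI_k$ and $|j-n|\le2$. In addition, the nodes $(0,k)$, $k\in\cK_{i_0}$, are mutually adjacent.

Link $(j,i)$ is \emph{on} if $y_i^j>0$. A finite set $\cW$ of nodes containing $(0,k_0)$ is \emph{linked} if any two of its nodes are joined by a path made of nodes of $\cW$ and links that are on. For a node $u=(n,k)$, let $\nu_u$ be the number of adjacent links that are on, and let
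$$
\tau_u=\sum_{|j-n|\le2}t_k^j,\qquad \xi_u=1+\nu_u+\tau_u,\qquad d_u=|w(t_k^{n-1})-w(t_k^n)| .
$$

\begin{lem}\label{lem:linked}
There are $\alpha,\beta>0$, depending only on $B$, such that
$$
\E\sum_{\cW\text{ linked}}\exp\sum_{u\in\cW}(\alpha\xi_u-\beta d_u)\le1 .
$$
\end{lem}

\begin{proof}
Take $\alpha=\theta/(130B^2)$. A linked set of $N$ nodes is spanned by a tree rooted at $(0,k_0)$ with fewer than $N$ links, all of them on. Fix a tree with $N$ nodes and fewer than $N$ links, and let $q_u$ be the number of links among the children of node $u$.

Given all the $t^j$, the links are on independently. Link $(j,i)$ is on with probability at most $\lambda_i\tau_u$ for each adjacent node $u$, and it has at most $5B$ adjacent nodes. Since $5\alpha B\le1$, we have $e^{5\alpha B}-1\le10\alpha B$. Thus
$$
\E\Big[1_{\{\text{the links of the tree are on}\}}e^{\alpha\sum_u\nu_u}\,\Big|\,(t^j)_j\Big]\le e^N\prod_{\text{links}}\lambda_i\ \prod_u\tau_u^{q_u}e^{10\alpha B^2\tau_u}.
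$$
Using $\tau^q\le q!\,\alpha^{-q}e^{\alpha\tau}$, the tree contributes at most
$$
(e^2/\alpha)^N\prod_{\text{links}}\lambda_i\ \prod_uq_u!\ \ \E\Big[e^{13\alpha B^2\sum_u\tau_u}\prod_{u=(n,k)}e^{-\alpha t_k^n-\beta d_u}\Big].
$$

Apply the Cauchy--Schwarz inequality to this expectation. The sum $\sum_u\tau_u$ involves at most $5N$ variables, each at most $5$ times. By Proposition~\ref{prop:mom}, the first factor has second moment at most $e^{5N}$. Given $y^n$ and the earlier copies, the $t_k^n$ are independent shifted exponentials with densities at most $B$. Integrating from the highest level downward, the product has second moment at most $p(\beta)^N$, where
$$
p(\beta)=B\sup_{x'\geq0}\int_0^\infty e^{-2\alpha x-2\beta|w(x)-w(x')|}dx .
$$
Since $|w'|$ is bounded below on bounded intervals, $p(\beta)\to0$ as $\beta\to\infty$.

It remains to sum over trees. The number $\prod_uq_u!$ is at most the number of ways to order the children of all vertices. There are at most $16^N$ shapes of ordered trees with fewer than $2N$ vertices. Give weight $1$ to a node and $\lambda_i$ to a link $(j,i)$. The neighbors of any vertex then have total weight at most $7B$. The sum over all trees is thus at most $\sum_{N\ge1}(C\sqrt{p(\beta)})^N$, which is below $1$ for large $\beta$.
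\end{proof}

\subsection{Histories}

Clusters and active vertices \emph{at level $n$} are those of the pair $(\omega^{n-1},\omega^n)$. Let $U_0=\cK_{i_0}$. A \emph{history} of length $N\ge0$ is a sequence $H=(\Gamma_1,\dots,\Gamma_N)$, where $\Gamma_n$ is a nonempty family of level-$n$ clusters, each of which contains a server and meets $U_{n-1}$. For $n\geq1$, $U_n$ consists of the vertices of the clusters of $\Gamma_n$ and their neighbors in the assignment graph.

Let $\cW(H)$ consist of the nodes $(0,k)$ with $k\in\cK_{i_0}$ and the nodes $(n,k)$ with $k$ in a cluster of $\Gamma_n$. This set is linked. Indeed, the servers of a level-$n$ cluster are joined by links that are on at level $n-1$ or $n$. Moreover, a cluster of $\Gamma_n$ contains a vertex $v\in U_{n-1}$, and there are three cases.
\begin{itemize}
\item $v$ is a server and $(n-1,v)\in\cW(H)$. This node is adjacent to $(n,v)$.
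\item $v$ is a server of a class $i$ that lies in a cluster of $\Gamma_{n-1}$. Then $(n-2,i)$ or $(n-1,i)$ is on and joins the two clusters.
\item $v$ is a class adjacent to a server of a cluster of $\Gamma_{n-1}$. Then $(n-1,v)$ or $(n,v)$ is on and joins the two clusters.
\end{itemize}

Let $\Xi(H)=\sum_{u\in\cW(H)}\xi_u$, and let $\Xi_n$ be the contribution of level $n$. Summing over the nodes of level $n$, the set $U_n$ has at most $\sum(1+B\nu_u)$ servers, and at most $\sum\nu_u$ classes that are active at level $n+1$ or $n+2$. Hence
\begin{equation}\label{eq:count}
\#\{v\in U_n:\ v\text{ is active at level }n+1\text{ or }n+2\}\le(B+1)\Xi_n .
\end{equation}

\begin{lem}\label{lem:hist}
There is $\gamma>0$, depending only on $B$, such that for each $m\ge0$ the sum of $e^{\gamma\Xi(H)}$ over the histories with $m$ clusters has $L^2$ norm at most $C^{m+1}$.
\end{lem}

\begin{proof}
\emph{Encoding.} For $n=1,2,\dots$, list in a fixed order the vertices of $U_{n-1}$ that are active at level $n$, and concatenate the lists. For each cluster of $\Gamma_n$, mark its first vertex in the $n$-th list. The positions of the marks form a set $J$ of $m$ positive integers, and $\max J\le(B+1)\Xi(H)$ by \eqref{eq:count}, with $\max\emptyset=0$.

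Conversely, any set $J$ of $m$ positive integers can be decoded. Take for $\Gamma_n$ the level-$n$ clusters that contain a server and a marked vertex of the $n$-th list, and stop when there is none. Later sets $\Gamma_n$ and $U_n$ are empty. This gives a random history $H_J$ with at most $m$ clusters, and every history with $m$ clusters is recovered from its code.

\emph{A fixed code.} Fix $J$ and write $\Xi=\Xi(H_J)$. Set $\kappa=\alpha/(4\beta)$, take $c$ from Lemma~\ref{lem:tail}, set $\eta=\alpha c/(8\beta(B+1))$, and take $d_0$ from Lemma~\ref{lem:adapt}.

Let $n\ge2$. Given the copies of index at most $n-2$, the set $U_{n-1}$ is found by reading $\omega^{n-1}$ on $U_{n-2}$ and then exploring the clusters of the marked vertices. This reads $U_{n-2}$, $U_{n-1}$, the servers of the marked classes, and nothing else. Let $\ell_n$ be the number of these vertices that are active at level $n$, and let $\ell_1=|U_0|$. By \eqref{eq:count}, $\sum_{n\le m}\ell_n\le2(B+1)\Xi+Bm$.

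Let $X_n=c\sum_{\cC\in\Gamma_n}d^*(\cC)-\eta\ell_n$. It depends on the copies of index at most $n$. By Lemma~\ref{lem:adapt}, $e^{X_n}$ has conditional mean at most $1$ given those of index at most $n-2$. Separating even and odd $n$ by the Cauchy--Schwarz inequality, we get $\E e^X\le1$ for $X=\frac12\sum_{n\le m}X_n$. Lemma~\ref{lem:linked} gives $\E e^{X'}\le1$ for $X'=\alpha\Xi-\beta\sum_ud_u$, where the sum is over $\cW(H_J)$.

The sizes $s(\cC)$ of the clusters of $H_J$ add up to at most $\Xi$. By \eqref{eq:split},
$$
\sum_ud_u\le B+d_0m+\kappa\Xi+\frac1c\Big(2X+\eta\big(2(B+1)\Xi+Bm\big)\Big).
$$
With our choice of $\kappa$ and $\eta$, this yields
$$
\frac\alpha2\,\Xi\le X'+\frac{2\beta}cX+C(m+1).
$$
Divide by $1+2\beta/c$ and apply H\"older's inequality. We obtain $\E e^{4\gamma\Xi}\le C^{m+1}$, where $4\gamma=\alpha/(2+4\beta/c)$.

\emph{Summation.} With $\gamma'=\gamma/(B+1)$, the sum in the statement is at most
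$$
\sum_{|J|=m}e^{-\gamma'\max J}e^{2\gamma\Xi(H_J)}.
$$
We conclude by Minkowski's inequality, since $\sum_{|J|=m}e^{-\gamma'\max J}=(e^{\gamma'}-1)^{-m}$.
\end{proof}

\subsection{Complex loads}

\begin{proof}[Proof of Theorem~\ref{theo:zero}]
Let $\delta$ be complex and let $\Theta(\omega)=\exp(\delta\sum_k\mu_kt_k)$. For a level-$n$ cluster, set
$$
\Delta_n(\cC)=\exp\Big(\delta\sum_{k\in\cC}\mu_k(t_k^{n-1}-t_k^n)\Big)-1 ,
$$
which vanishes if $\cC$ has no server. We take $B|\delta|\le\min(\gamma,\theta/4)$, so that all expectations below are finite by Proposition~\ref{prop:mom}.

Let $f$ depend only on the values in a set $U$ of vertices. Flipping all level-$1$ clusters that miss $U$ gives
\begin{equation}\label{eq:flip}
\E[f\Theta]=\E\Big[f(\omega^0)\,\Theta(\omega^1)\prod_{\cC:\,\cC\cap U\ne\emptyset}\big(1+\Delta_1(\cC)\big)\Big].
\end{equation}
Expand the product as a sum over families $\Gamma$ of clusters. The empty family contributes $\E f\,\E\Theta$. For a fixed nonempty family of vertex sets, the event that they are clusters and their factors $\Delta_1$ depend only on the values on these sets and their neighbors. After integrating over $\omega^0$, we can therefore apply \eqref{eq:flip} again, with this new set $U$ and the pair $(\omega^1,\omega^2)$.

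Start from $f=Y_{i_0}$, and let $W(H)=Y_{i_0}(t^0)\prod_n\prod_{\cC\in\Gamma_n}\Delta_n(\cC)$. After $N$ iterations,
\begin{equation}\label{eq:iter}
\E[Y_{i_0}\Theta]=\E\Theta\cdot\E\sum_{H\text{ of length}<N}W(H)+\E\Big[\Theta(\omega^N)\sum_{H\text{ of length }N}W(H)\Big].
\end{equation}
For $x\ge0$, we have $e^{B|\delta|x}-1\le(B|\delta|/\gamma)e^{\gamma x}$ and $x\le e^{\gamma x}/\gamma$. So a history with $m$ clusters satisfies
$$
|W(H)|\le\gamma^{-1}(B|\delta|/\gamma)^me^{\gamma\Xi(H)}.
$$
By Lemma~\ref{lem:hist}, there is $\delta_0>0$, depending only on $B$, such that for $|\delta|\le\delta_0$ the sum of $|W(H)|$ over these histories has $L^2$ norm at most $C2^{-m}$. A history of length $N$ has at least $N$ clusters. Hence the last term of \eqref{eq:iter} is at most $C2^{-N}\|\Theta\|_2$ in modulus. Letting $N\to\infty$,
$$
|\E[Y_{i_0}\Theta]|\le C\,|\E\Theta| .
$$

Let $z=1/(1-\delta)$. Rescaling $t$ for real $\delta$, and continuing analytically, gives $\E\Theta=z^KZ(z)/Z(1)$ and $\E[Y_{i_0}\Theta]=z^{K+1}Z_{i_0}(z)/Z(1)$. As $i_0$ is arbitrary, $|Z_i|\le C|Z|$ for all $i$ in a disc around $1$ whose radius depends only on $B$.

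For $0<s\le1$, the pool with arrival rates $s\lambda$ also satisfies (A) and (H). So the same bound holds in a disc around $s$ of radius proportional to $s$. By Proposition~\ref{prop:size}, it holds in a fixed disc around $0$ as well. These discs cover a neighborhood of $[0,1]$ whose width depends only on $B$. There, the meromorphic function $Z'/Z=\sum_i\lambda_iZ_i/Z$ is bounded. A zero of $Z$ would be a pole of this function, so there is none.
\end{proof}

\section{Randomized Assignment}\label{sec:random}

Assumption (A) can be read from the data. In this section and the next, we deduce (H) from a bound on the load. By \eqref{eq:metrics} and Jensen's inequality,
\begin{equation}\label{eq:jensen}
\psi_k\ge\exp\Big(-\sum_{i\in\cI_k}\lambda_iT_i\Big),
\end{equation}
and $T_i\le\E t_l$ for each $l\in\cK_i$. So we need bounds on the means $\E t_l$.

\begin{prop}\label{prop:weights}
Let $\rho<q\le1$, and let the weights $\chi_l\ge0$ satisfy $q\chi_l\le\chi_{l'}$ whenever $l$ and $l'$ share a class. Then
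$$
\sum_l\chi_l\mu_l\E t_l\le\frac{\sum_l\chi_l}{1-\rho/q}.
$$
\end{prop}

\begin{proof}
Integration by parts gives $\E[t_l\,\partial h/\partial t_l]=1$. Let $l(i)$ be the server that attains $Y_i$. Summing with weights $\chi_l$,
$$
\sum_l\chi_l\mu_l\E t_l=\sum_l\chi_l+\sum_i\lambda_i\E[\chi_{l(i)}Y_i].
$$
Since $\chi_{l(i)}Y_i\le q^{-1}\min_{l\in\cK_i}\chi_lt_l$, inequality \eqref{eq:layer} bounds the last sum by $\rho/q$ times the left-hand side.
\end{proof}

We say that an assignment is \emph{diffuse} if each class has at least two servers and $\Lambda(\cI_k\cap\cI_l)\le B/K$ for all $k\ne l$. For a stable pool with bounded speeds, this holds with a suitable $B$ if each job draws $d\geq2$ servers, $d$ fixed, from any distribution bounded by a constant multiple of the uniform one.

\begin{prop}\label{prop:random}
A diffuse pool satisfying (A), with load at most $\rho_0<1$, satisfies (A) and (H) for a larger constant that depends only on $B$ and $\rho_0$.
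\end{prop}

\begin{proof}
Fix $s>1$ with $s\rho_0<1$, and multiply the arrival rates by $s$. In this pool, Proposition~\ref{prop:weights} with unit weights gives
$$
\sum_{i\in\cI_k}s\lambda_iT_i\le s\sum_{l\ne k}\Lambda(\cI_k\cap\cI_l)\,\E t_l\le\frac{sB}{1-s\rho_0}.
$$
We conclude by \eqref{eq:jensen} and monotonicity.
\end{proof}

For comparison, the exact formula of \cite{BCM17} for groups of $K_1,\dots,K_S$ identical servers has a cost proportional to $K_1\cdots K_S$. It becomes exponential when the servers split into many small groups. Proposition~\ref{prop:random} allows all speeds and all arrival rates to be different.

\section{Local Assignment}\label{sec:local}

\subsection{Grids and graphs of moderate growth}

Two servers are neighbors if they share a class. Let $\mathrm{dist}$ be the corresponding distance.

\begin{prop}\label{prop:local}
Consider a pool satisfying (A), with load at most $\rho_0$, in which each ball of radius $n$ has at most $Ab^n$ servers, where $b\ge1$. If $b\rho_0<1$, then (A) and (H) hold for a larger constant that depends only on $A$, $b$, $B$ and $\rho_0$.
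\end{prop}

\begin{proof}
Choose $s>1$ and $q$ with $s\rho_0<q<1/b$, and multiply the arrival rates by $s$. Proposition~\ref{prop:weights} with $\chi_l=q^{\mathrm{dist}(k,l)}$ gives
$$
\E t_k\le\frac{A}{(1-qb)(1-s\rho_0/q)}.
$$
By \eqref{eq:jensen}, $\psi_k\ge\exp(-sB\,\E t_k)$ in this pool. We conclude by monotonicity.
\end{proof}

If balls grow polynomially, $b$ can be taken arbitrarily close to $1$, so every fixed load below one is covered. This includes the grid with rectangular assignments mentioned in \cite{BCM17}, for rectangles of bounded size and comparable speeds, in any fixed dimension. Once classes with the same servers are merged, the last part of Theorem~\ref{theo:main} applies: the cost of one response time does not depend on the size of the grid.

\subsection{Expanders and trees}

Fast growth does not rule out headroom. If the symmetries of a stable pool act transitively on its servers, then \eqref{eq:cons} gives $\psi_k\ge1-\rho$. Under (A), and at any fixed load below one, Theorem~\ref{theo:main} thus covers all such pools, including those built on expanding Cayley graphs. By monotonicity, it still applies after any of their arrival rates are lowered.

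Without symmetry, (H) does not follow from (A) and a bound on the load. The next result shows that the growth threshold of Proposition~\ref{prop:local} is optimal up to a constant factor.

\begin{prop}
Place unit-speed servers on a complete $b$-ary tree of depth $n\geq1$, with one class of rate $\rho_0<1$ on each edge. The load is below $\rho_0$. If $b\rho_0\ge11$, the root is idle with probability at most $2/n$.
\end{prop}

\begin{proof}
A forest has fewer edges than vertices, which gives the load. Let $t^{(n)}$ be the value of $t$ at the root, $f$ its density and $m_n$ its median. We have $f(x)\propto e^{-x}\big(\E e^{\rho_0\min(x,t^{(n-1)})}\big)^b$, so
$$
(\log f)'(x)\ge-1+b\rho_0\,\PP(t^{(n-1)}>x).
$$
In particular, $(\log f)'\ge-1$ at every depth, and hence $\PP(t^{(n-1)}>m_{n-1}+1)\ge1/(2e)$. Since $11>4e$, we get $(\log f)'\ge1$ on $[0,m_{n-1}+1]$. For $x$ in this interval, $\PP(t^{(n)}\le x)\le f(x)\le\PP(t^{(n)}>x)$. Thus $m_n\ge m_{n-1}+1$ and $\E t^{(n)}\ge n/2$. The result follows from \eqref{eq:hazard}.
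\end{proof}

\section{Conclusion}\label{sec:conclusion}

The recursion of \cite{BCM17} is exact for every pool, but its cost is exponential outside special structures. We have shown that, under (A) and (H), the same metrics admit a deterministic, fully polynomial approximation scheme on any assignment graph. The conservation equation is again the central tool. Here it bounds the effect of one server on all the others, under any conditioning.

Three questions remain. The degree of our polynomial grows very fast with $B$, and we do not claim that the algorithm is practical with the constants of the proof. Our results do not cover unbounded parallelism or loads that tend to one as the pool grows. Finally, we do not know whether a deterministic polynomial scheme exists without headroom.

\end{document}
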